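# Observability of the Navier–Stokes Equations from a Single Scalar Signal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven forecasting and smoothing presuppose that the observations determine the quantity to be learned. For the Navier–Stokes equations, existing guarantees require either a number of measurements that grows with the Reynolds number, or an observation function chosen generically after the flow is given. We prove that one scalar signal, prescribed in advance, suffices. The signal may be the total kinetic energy, any one Fourier coefficient, or any nonzero smooth linear functional. In dimensions two and three, at every viscosity and for a generic smooth steady force, finitely many samples of this signal distinguish all complete solutions obeying a given velocity bound. In dimension two these solutions make up the whole global attractor. The proof rests on a realization theorem: arbitrarily small steady forces can generate, in linear response, every Reynolds stress that is a polynomial in the velocity and its derivatives. We deduce that the forecasting and smoothing maps exist globally and can be approximated by neural operators.

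## 1. Introduction

A state estimate can be learned from partial observations only if those observations determine the state. This paper asks how little must be observed when the system is a viscous fluid. On the torus $\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$, $d\in\{2,3\}$, we consider

$$
\partial_tu-\nu\Delta u+\mathbb P\operatorname{div}(u\otimes u)=f,\qquad p(t)=h(u(t))\in\mathbb R. \tag{1.1}
$$

Here $\mathbb P$ is the Leray projection and $f$ does not depend on time. The sensor $h$ is prescribed; the leading example is $h(u)=\int|u|^2\,dx$. We study two problems: (i) whether $\{p(t)\}_{t\in[0,T]}$ determines $u$; (ii) whether the resulting smoothing and forecasting maps can be approximated.

### 1.1. Context and Literature Review

Calvello, Carlson, Kovachki, Manta and Stuart [3] formulate forecasting and smoothing as operator learning problems. For ordinary differential equations they construct both operators locally, under a rank condition of Hermann–Krener type [13]. Among the questions they leave open are observability for the Navier–Stokes equations, global existence of the operators, and general observation functions.

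The classical answer for fluids is to observe all large scales. Foias and Prodi [8] showed that finitely many Fourier modes are determining in dimension two, and Foias and Temam [10] did the same for point values. The bounds of Jones and Titi [14] are linear in the Grashof number. Data assimilation theory rests on resolution conditions of this kind [2, 18].

Delay embedding needs only one signal, but it does not let the observer choose that signal. The theorems of Takens [22], Sauer, Yorke and Casdagli [21], and Robinson [20] concern generic observation functions. Kukavica and Robinson [16] use a number of generic points proportional to the attractor dimension.

Two works are closest to ours. Kalantarov, Kostianko and Zelik [15] prove that a dissipative equation with generic force has one determining functional; it is a generic polynomial whose degree depends on the attractor dimension. Navarrete and Viswanath [19] fix the observable, but work in finite dimensions and allow general polynomial perturbations of the dynamics. In (1.1) neither freedom is available: we perturb only the steady force.

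### 1.2. Contributions and Outline

- **(C1)** We prove a delay embedding theorem for (1.1) with a prescribed sensor and a generic steady force (Theorem 2.1). In particular, the energy alone, or one Fourier coefficient alone, is determining at every Reynolds number; when $d=3$ this holds among bounded solutions.
- **(C2)** We prove that small steady forces realize every local polynomial closure for the Reynolds stress (Theorem 4.1).
- **(C3)** We deduce global existence and universal approximation of the forecasting and smoothing maps (Theorems 6.1 and 6.2).

Section 2 states the main theorem. Sections 3 and 4 establish (C2), Section 5 proves (C1), and Section 6 proves (C3). Section 7 discusses what remains open. Appendix A contains two elementary estimates.

### 1.3. Key Pre-Existing Methodologies

Forced small scales exert a stress that depends on the large-scale flow. This is the mechanism behind the anisotropic kinetic alpha effect [12] and eddy viscosity [7]. We iterate it over many scales and determine all the stresses that result.

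The iteration is in the spirit of the saturation method of Agrachev and Sarychev [1], and convex integration [6] likewise builds prescribed stresses from oscillations. Those constructions depend on time and are tailored to one trajectory. Here one steady force must act correctly on all trajectories at once.

Our final counting argument is adapted from [21]. The covering estimate follows Ladyzhenskaya's squeezing argument [17], and the period bound is of the type introduced by Yorke [23].

### 1.4. Notation

The torus has measure one. The product $a\cdot b$ on $\mathbb C^d$ is bilinear, and $a\odot b=a\otimes b+b\otimes a$. Let $\mathcal H$ be the space of real, mean-zero, divergence-free $L^2$ fields. Let $\mathcal F=\mathcal H\cap C^\infty$, with the $C^\infty$ topology. A property is *generic* if it holds on a countable intersection of open dense subsets of $\mathcal F$.

We write $\Pi_a$ for the projection onto frequencies $|\xi|\le a$. For functions on $\mathbb T^d\times\mathbb R$, including steady ones, set

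$$
\|\varphi\|_{s,j}=\sum_{i\le j}\sum_{\xi\in\mathbb Z^d}(1+|\xi|)^s\sup_t|\partial_t^i\hat\varphi(\xi,t)|,\qquad \|\varphi\|_s=\|\varphi\|_{s,s}.
$$

Up to constants, these are algebra norms. In all proofs we take $\nu=1$, by replacing $u(x,t)$ with $\nu^{-1}u(x,t/\nu)$, and we write

$$
\mathcal N(u)=\partial_tu-\Delta u+\mathbb P\operatorname{div}(u\otimes u),\qquad
\mathcal L_uy=\partial_ty-\Delta y+\mathbb P\operatorname{div}(u\odot y).
$$

### 1.5. Dynamical System Setup

For $f\in\mathcal F$, let $\mathcal S_B(f)$ be the set of smooth solutions $u:\mathbb R\to\mathcal H$ with $|u(x,t)|\le B$ everywhere. Put $\mathcal A_B(f)=\{u(0):u\in\mathcal S_B(f)\}$. If $d=2$ and $B$ is large in terms of $\nu$ and $\|f\|_{L^2}$, then $\mathcal A_B(f)$ is the global attractor. If $d=3$, it attracts every solution that stays bounded by $B$; we assume nothing about global regularity.

We use four standard facts; see [5] for background.

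- **(F1)** If $u\in\mathcal S_B(f)$, then $\|u\|_{s,j}\le C(B,s,j,\|f\|_{s+4})$. The norm of $f$ does not depend on $j$, because $f$ drops out of the equation for $\partial_tu$. Hence, if $f_i\to f$ in $\|\cdot\|_{s+5}$ with $s\ge2$, any sequence $u_i\in\mathcal S_B(f_i)$ has a subsequence converging in $C^s_{\rm loc}$ to an element of $\mathcal S_B(f)$.
- **(F2)** An element of $\mathcal S_B(f)$ is determined by its value at one time.
- **(F3)** If $f$ is a trigonometric polynomial, the elements of $\mathcal A_B(f)$ are real analytic [11].
- **(F4)** On an open dense subset of $\mathcal F$, the steady states are finite in number, have invertible linearizations, and locally form smooth branches in $f$. This is the Sard–Smale argument of [9], applied in each Sobolev space.

**Assumption 1.1 (Sensor).** For some $L\ge0$ and linearly independent $\phi_1,\dots,\phi_L\in\mathcal F$,

$$
h(u)=H\bigl(\|u\|_{L^2}^2,\langle\phi_1,u\rangle,\dots,\langle\phi_L,u\rangle\bigr),
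$$

where $H\in C^2(\mathbb R^{L+1})$ and the gradient $(\partial_0H,\dots,\partial_LH)$ vanishes nowhere.

The energy, each real Fourier coefficient, and each nonzero smooth linear functional satisfy this assumption.

## 2. Observability

**Theorem 2.1 (Observability from One Signal).** *There is an absolute constant $C_*$ with the following property. Let $d\in\{2,3\}$, let $\nu,B>0$, and let $h$ satisfy Assumption 1.1. Let $0\le t_1<\dots<t_N$ satisfy*

$$
N\ge C_*(1+B/\nu)^d,\qquad t_N-t_1<\pi\nu/B^2 .
$$

*Then, for generic $f\in\mathcal F$, the map*

$$
u\longmapsto\bigl(h(u(t_1)),\dots,h(u(t_N))\bigr)
$$

*is injective on $\mathcal S_B(f)$.*

There is no exceptional set of trajectories, and the sampling window may be arbitrarily short.

**Remark 2.2 (The Hypotheses).** Some forces must be excluded. If $f$ is invariant under a translation, the energy cannot distinguish a solution from its translate.

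Some sensors must also be excluded, even among those without critical points. Let $\phi=\sin(x_2)e_1$ and $h(u)=\langle\phi,-\nu\Delta u+\operatorname{div}(u\otimes u)\rangle$. Then $Dh(u)\phi=\nu\|\nabla\phi\|_{L^2}^2\ne0$ for all $u$. Yet $h$ takes the same value $\langle\phi,f\rangle$ at every steady state. ⋄

The idea of the proof is to make a change of force imitate a change of sensor. Theorem 4.1 lets us add a small state-dependent stress to the equation, and we use two kinds:

- A stress proportional to the identity is absorbed by the pressure. It leaves the large scales alone but changes the total energy.
- A stress with divergence $\mathcal L_uY[u]$ amounts to the substitution $u\mapsto u+\varepsilon Y[u]$. It changes the linear measurements.

In both cases the signal moves by $\varepsilon$, while the underlying dynamics move by a higher power of $\varepsilon$. This gap makes a counting argument possible.

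## 3. Small-Scale Forcing

### 3.1. Formal Waves

Let $\mathcal R$ be the algebra of complex polynomials in the variables $\partial_t^j\partial_x^\alpha u_i$, modulo $\operatorname{div}u$ and its derivatives. We write $P[u]$ for the value of $P\in\mathcal R$ on a field $u$. A *closure* is a finite sum

$$
\Sigma(c)=\sum_\alpha(\partial_x^\alpha c)\,\Sigma_\alpha ,
$$

where the $\Sigma_\alpha$ are symmetric matrices over $\mathcal R$ and $c=c(x)$ is a free scalar function.

A *series* is a formal sum $X=\sum_{j\le j_0}X_j(k)$, with $k\in\mathbb C^d$. Each $X_j$ is a finite combination, over $\mathcal R$, of elements of $\mathbb C[k,(k\cdot k)^{-1}]$ that are homogeneous of degree $j$. Series may be vector or matrix valued, and may be linear in the derivatives of $c$.

A *coefficient* of $X$ is the result of applying a linear functional in the variable $k$ to one term $X_j$. Evaluation at any $k$ with $k\cdot k\ne0$ is an example. Evaluations on any Zariski dense set of such $k$ span all the coefficients.

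A subscript $k$ on an operator means that $\nabla$ is replaced by $\nabla+k$. On series, $\Delta_k=k\cdot k+2k\cdot\nabla+\Delta$ is inverted by a Neumann expansion. This defines $\mathbb P_k=I-\nabla_k\Delta_k^{-1}\operatorname{div}_k$. The operator

$$
\mathcal L_{u,k}=\partial_t-\Delta_k+\mathbb P_k\operatorname{div}_k(u\odot\,\cdot\,)
$$

is inverted in the same way, and its inverse preserves the kernel of $\operatorname{div}_k$.

Given a constant antisymmetric matrix $J$ and a closure $\Sigma$, define

$$
w=-(k\cdot k)\,\mathcal L_{u,k}^{-1}Jk=Jk+\frac{k\cdot u}{k\cdot k}\,Jk+\cdots, \tag{3.1}
$$

$$
\Sigma^k(c)=e^{k\cdot x}\,\Sigma(ce^{-k\cdot x}),\qquad y=\mathcal L_{u,-k}^{-1}\mathbb P_{-k}\operatorname{div}_{-k}\Sigma^k .
$$

Thus $e^{k\cdot x}w$ is the response to a steady plane wave force, and $e^{-k\cdot x}y$ is the response to the stress $\Sigma(ce^{-k\cdot x})$. Let $\mathcal D$ be the derivation with $\mathcal D(\partial_t^j\partial_x^\alpha u)=\partial_t^j\nabla_k^\alpha w$ that annihilates $c$ and its derivatives. The non-oscillating stress produced by the two waves together is

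$$
\mathcal E\Sigma=\mathcal D\Sigma^k-y\odot w. \tag{3.2}
$$

Both $\mathcal D$ and $\mathcal E$ are linear in $J$.

### 3.2. Structure of Solutions

Fix a large integer $S$. For small $\rho>0$ put

$$
\lambda=\lceil\rho^{-1/S}\rceil,\qquad\mu=\lambda^{1/2}.
$$

Let $\widetilde X=\sum_{j\ge-4S}X_j$ denote the truncation of a series. We write $O_*(\rho^j)$ for a bound $C\lambda^{C_0}\rho^j$ in which $C$ is independent of $\rho$, and **$C_0$ is independent of both $\rho$ and $S$**.

We evaluate truncated series at $k=\lambda k_0$, for fixed $k_0\in i\mathbb Z^d\setminus\{0\}$. The inputs are a function $c=e^{i\xi\cdot x}$ with $|\xi|\le\mu$, and a divergence-free field $U=\Pi_\mu U$ with $\|U\|_{0,j}\le C_j$ for every $j$.

In the series of Section 3.1, each monomial of $X_{-j}$ contains at most $j+C_0$ space derivatives. Hence $e^{k\cdot x}X_{-j}(k)[U]$ has frequencies within $O(\mu)$ of $k/i$. In any fixed norm $\|\cdot\|_s$ it has size $O(\lambda^{C_0-j/2})$, after enlarging $C_0$.

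It follows that each formal identity we use holds for the truncations up to $O_*(\rho^2)$. For derivatives and products, the discrepancy consists of finitely many terms of degree at most $-4S+C_0$. For $\Delta_k^{-1}$, and hence for $\mathbb P_k$, apply the true operator $\Delta^{-1}$ to the corresponding identity for $\Delta_k$.

Coefficients can be extracted using finitely many waves. Let $X'$ be a coefficient of $X$ of degree $j\ge-4S$. Then there are a finite set $\mathcal K=-\mathcal K\subset i\mathbb Z^d\setminus\{0\}$, independent of $\rho$, and numbers $\alpha_k=O(\lambda^{-j})$ such that

$$
\sum_{k\in\lambda\mathcal K}\alpha_k\widetilde X(k)=X'. \tag{3.3}
$$

Indeed, the homogeneous functions of $k$ occurring in $\widetilde X$ span a finite-dimensional space, whose dual is spanned by evaluations on $i\mathbb Z^d\setminus\{0\}$. Extend the functional defining $X'$ by zero to the other degrees, write it as a combination of such evaluations, and rescale.

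For real $J$ define

$$
b_\lambda=-\sum_{k\in\lambda\mathcal K}(k\cdot k)Jk\,e^{k\cdot x}\in\mathcal F,\qquad \|b_\lambda\|_s\le C\lambda^{s+3}.
$$

**Lemma 3.1 (Structure).** *Fix $s\ge1$, $B$ and $R$, and let $S$ be large in terms of $s$. Suppose $f,r\in\mathcal F$ satisfy $\|f\|_{s+4S}\le R$ and $\|r\|_{s+4}\le2\rho^2$. Let $u\in\mathcal S_B(f+\rho b_\lambda+r)$ and $U=\Pi_\mu u$. Then, for small $\rho$, we have $\|U\|_{s,j}\le C_j$ for every $j$, and*

$$
u=U+\rho\sum_{k\in\lambda\mathcal K}e^{k\cdot x}\,\widetilde w(k)[U]+O_*(\rho^2)\quad\text{in }\|\cdot\|_s .
$$

*Proof.* The total force is bounded in $\|\cdot\|_{s+4}$, so (F1) gives the bounds on $U$.

Let $\chi$ be any field with $\|\chi\|_s\le C$ and $\mathcal N(\chi)=g$. Put $\ell(a)=\|(I-\Pi_a)\chi\|_s$. The product $\Pi_{a/2}\chi\otimes\Pi_{a/2}\chi$ has no frequencies above $a$. Duhamel's formula from $t=-\infty$ therefore gives

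$$
\ell(a)\le Ca^{-1}\ell(a/2)+\|(I-\Pi_a)\Delta^{-1}g\|_s .
$$

Iterating $4S$ times, and using $\mu^{-4S}\le\rho^2$, we obtain

$$
\ell(\mu)\le C\rho^2+C\|(I-\Pi_{\mu/16^S})\Delta^{-1}g\|_s . \tag{3.4}
$$

The contribution of $f$ to the last term is $O(\rho^2)$. Taking $\chi=u$ gives $u-U=O_*(\rho)$.

Now let $W=\mathbb P\sum_ke^{k\cdot x}\widetilde w(k)[U]$. The projection changes the sum by $O_*(\rho^2)$, and $\mathcal L_UW=b_\lambda+O_*(\rho^2)$. For $\chi=u-\rho W$ we have

$$
\mathcal N(\chi)=f+r+\rho(b_\lambda-\mathcal L_UW)-\rho\,\mathbb P\operatorname{div}\bigl((u-U)\odot W\bigr)+\rho^2\,\mathbb P\operatorname{div}(W\otimes W).
$$

After applying $\Delta^{-1}$, every term except $f$ is $O_*(\rho^2)$. Since $\Pi_\mu\chi=U$, a second use of (3.4) finishes the proof. ∎

### 3.3. Realizable Closures

The next definition says that, on top of a small background force $b$, a state-dependent stress acts like a steady force $\gamma$. The discrepancy is a high-frequency field $Z$, whose contribution to the energy is given by the trace of the stress.

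**Definition 3.2.** A closure $\Sigma$ is *realizable* if there is an integer $\kappa\ge1$ such that, for every $s$, there is an integer $m$ with the following property. For all $B,R$ and all sufficiently small $\delta>0$, there exist

- a force $b\in\mathcal F$ with $\|b\|_s\le\delta$, and
- for each $c=e^{i\xi\cdot x}$ with $\xi\in\mathbb Z^d$ and $|\xi|\le\delta^{-1/m}$, a force $\gamma\in\mathcal F+i\mathcal F$ with $\|\gamma\|_s\le\delta^{-\kappa}$,

such that the following holds. Suppose $f,r\in\mathcal F$ satisfy $\|f\|_m\le R$ and $\|r\|_\kappa\le\delta^\kappa$, and let $u\in\mathcal S_B(f+b+r)$. Then there is a complex divergence-free field $Z$ with $\|Z\|_3\le\delta^{-\kappa}$ and $\Pi_{\delta^{-1/m}}Z=0$, for which

$$
\bigl\|\mathbb P\operatorname{div}\Sigma(c)[u]-\gamma-\mathcal L_uZ\bigr\|_0\le\delta,\qquad
\sup_t\Bigl|\int\bigl(\operatorname{tr}\Sigma(c)[u]-2u\cdot Z\bigr)dx\Bigr|\le\delta. \tag{3.5}
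$$

The property persists when $\kappa$ or $m$ is increased. It is essential that $b$ and $\gamma$ do not depend on $u$, and that $\kappa$ does not depend on $s$.

**Proposition 3.3.**

1. *If $\Sigma_0$ is a constant, symmetric, trace-free matrix, then $c\,\Sigma_0$ is realizable.*
2. *Finitely many realizable closures can be realized with the same $\kappa,m,b$. Realizable closures form a vector space, stable under $\Sigma(c)\mapsto\Sigma(\partial_ic)$.*
3. *If $\Sigma$ is realizable, then so is every coefficient of $\mathcal E\Sigma$, for every $J$.*

*Proof.* (1) Take $b=0$, $Z=0$, $\gamma=\mathbb P\operatorname{div}(c\Sigma_0)$, $\kappa=2$ and $m=s+1$.

(2) By induction it suffices to merge two jointly realizable families with a common $\kappa$. Let $s\ge\kappa$, and let $m_2$ be the integer that the second family associates with $s$. Realize the first family with $(\max(s,m_2),\delta^2)$ in place of $(s,\delta)$. Realize the second with $(\delta^{3\kappa},R+1)$ in place of $(\delta,R)$.

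Put $b=b_1+b_2$. For the first family regard $b_2+r$ as the remainder. For the second regard $f+b_1$ as the base force. Both sets of hypotheses then hold, with new constant $3\kappa^2+1$ and with $m$ the larger of the two integers.

Linear combinations, and derivatives of $c$, multiply all bounds by $O(\delta^{-1/m})$. For $m\ge2$ this factor is absorbed by using $\delta^2$ in place of $\delta$.

(3) By linearity we may take $J$ real. Let $\Sigma'$ be the coefficient in question. Enlarge the constant $\kappa$ of $\Sigma$ so that all derivatives of $u$ in $\Sigma$ and $\Sigma'$ have order at most $\kappa-5$. We show that $\Sigma'$ is realizable with constant $4\kappa+3$.

Fix $s\ge\kappa$, and let $m'$ be the integer that $\Sigma$ associates with $s$. Put $\rho=\delta^2$, take $S$ large, and choose $\mathcal K$ and $\alpha_k$ so that (3.3) extracts $\Sigma'$ from $\mathcal E\Sigma$. Realize $\Sigma$ with $(\rho^2,R+1)$ in place of $(\delta,R)$, and call its background force $b'$. Set

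$$
b=\rho b_\lambda+b',\qquad m=\max(m',\kappa+4S),\qquad c_k=ce^{-k\cdot x}\quad(k\in\lambda\mathcal K).
$$

For large $S$ and small $\delta$ we have $\|b\|_s\le\delta$, $\|f+\rho b_\lambda\|_{m'}\le R+1$ and $\delta^{-1/m}\le\mu$. Moreover each $c_k$ has frequency at most $\rho^{-2/m'}$.

A solution $u\in\mathcal S_B(f+b+r)$ can now be viewed in two ways. Definition 3.2 applies to $\Sigma(c_k)$ with base force $f+\rho b_\lambda$. It yields $\gamma_k$ and $Z_k$, of size at most $\delta^{-4\kappa}$, with errors at most $\rho^2$. Lemma 3.1 also applies, in the norm $\|\cdot\|_{\kappa-4}$ and with remainder $b'+r$.

Let $y_k=\mathbb P(e^{-k\cdot x}\widetilde y(k)[U])$. Insert the expansion of Lemma 3.1 into $\Sigma(c_k)[u]$ and into $\mathcal L_uy_k$. The terms of order $\rho^0$ cancel by the definition of $y$, leaving

$$
\mathbb P\operatorname{div}\Sigma(c_k)[u]-\mathcal L_uy_k=\rho\,\mathbb P\operatorname{div}\bigl(\widetilde{\mathcal E\Sigma}(k)[U]+\Gamma_k\bigr)+O_*(\rho^2). \tag{3.6}
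$$

Here $\Gamma_k$ collects the interactions with the waves $k'\ne k$. Its frequencies have size between $\lambda/2$ and $C\lambda$, and it is $O_*(1)$ together with all its time derivatives. Define

$$
z_k=-\sum_{l\le4S}\Bigl(\Delta^{-1}\bigl(\partial_t+\mathbb P\operatorname{div}(U\odot\,\cdot\,)\bigr)\Bigr)^l\Delta^{-1}\mathbb P\operatorname{div}\Gamma_k .
$$

Each step of this sum gains a factor $\lambda^{-1}$ and moves frequencies by at most $\mu$. Hence $z_k=O_*(1)$ has frequencies above $\lambda/4$. Since $u-U=O_*(\rho)$, it satisfies

$$
\mathcal L_uz_k=\mathbb P\operatorname{div}\Gamma_k+O_*(\rho). \tag{3.7}
$$

Oscillating terms have zero mean, and $\operatorname{tr}(y\odot w)=2w\cdot y$. The same expansion therefore gives

$$
\int\bigl(\operatorname{tr}\Sigma(c_k)[u]-2u\cdot(y_k+\rho z_k)\bigr)dx=\rho\int\operatorname{tr}\widetilde{\mathcal E\Sigma}(k)[U]\,dx+O_*(\rho^2). \tag{3.8}
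$$

Finally, put

$$
\gamma=\rho^{-1}\sum_k\alpha_k\gamma_k,\qquad Z=\rho^{-1}\sum_k\alpha_k(Z_k-y_k-\rho z_k).
$$

Combine (3.3) and (3.6)–(3.8) with $\Sigma'(c)[u]-\Sigma'(c)[U]=O_*(\rho)$. Both errors in (3.5) for $\Sigma'$ are then $O_*(\rho)$. The sizes of $\gamma$ and $Z$ are at most $C\lambda^{C_0}\delta^{-4\kappa-2}$, and $\Pi_{\delta^{-1/m}}Z=0$. Since $C_0$ is independent of $S$, we may choose $S$ so that $\lambda^{C_0}\le\delta^{-1/2}$. All the required bounds follow. ∎

## 4. Realization of All Closures

**Theorem 4.1 (Realization).** *Every closure is realizable.*

By Proposition 3.3 this is an algebraic statement. We prove it first for the single tensor $n\otimes n$, where $n=e_1-ie_2$. Note that $n\cdot n=0$ and $n\cdot\bar n=2$. Set

$$
\partial=n\cdot\nabla,\quad\bar\partial=\bar n\cdot\nabla,\quad v=\tfrac12\,n\cdot u,\quad\bar v=\tfrac12\,\bar n\cdot u,\quad\zeta=n\cdot k,\quad\eta=\bar n\cdot k,
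$$

$$
\mathcal R_0=\mathbb C[v,\partial v,\partial^2v,\dots],\qquad\mathcal V=\{P\in\mathcal R:\ cP\,n\otimes n\text{ is realizable}\}.
$$

### 4.1. A Planar Computation

In this subsection we take $J=\bar n\otimes n-n\otimes\bar n$ and restrict $k$ to the plane $k_3=0$. Then $k\cdot k=\zeta\eta$, and the Laurent coefficients of a series in $(\zeta,\eta)$ are coefficients in the sense of Section 3.1. When $d=2$, ignore all third components.

Assign weights as follows.

| Weight | $-1$ | $0$ | $1$ | $2$ |
|---|---|---|---|---|
| Scalars | | $\partial,\ v,\ \zeta,\ c$ | $\partial_3,\ u_3$ | $\bar\partial,\ \bar v,\ \eta,\ \partial_t$ |
| Basis vectors | $n$ | $e_3$ | $\bar n$ | |

The dot product preserves weight. The vectors $u=v\bar n+\bar vn+u_3e_3$, $\nabla$, $k$ and $w$ all have weight one. Hence $\mathcal D$ and $\mathcal E$ preserve weight.

Suppose $\Sigma=X\,n\otimes n$, where $X$ involves only the variables $\partial^ic$ and $\partial^iv$. Then $\mathcal E\Sigma$ has weight $-2$, the least possible for a tensor that does not involve $\eta$. Its $\eta^0$ part must therefore have the form $(\mathsf TX)\,n\otimes n$, where $\mathsf TX$ again involves only $\partial^ic$, $\partial^iv$ and $\zeta$. Likewise, the $\eta^0$ part $\mathcal D^0$ of $\mathcal D$ maps $\mathcal R_0$ to series over $\mathcal R_0$. These variables are already independent on two-dimensional fields, so we may compute $\mathsf T$ and $\mathcal D^0$ there.

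In two dimensions write $y=J\nabla\mathsf y=\bar n\,\partial\mathsf y-n\,\bar\partial\mathsf y$. Taking the curl turns the equation $\mathcal L_uy=\mathbb P\operatorname{div}(X\,n\otimes n)$ into

$$
\bigl(\partial^2\bar\partial^2-\partial_t\partial\bar\partial\bigr)\mathsf y-\bar\partial^2(v\,\partial\mathsf y)-\partial^2(\bar v\,\bar\partial\mathsf y)=\tfrac12\,\partial^2X .
$$

Introduce the operators

$$
M_\zeta=(\partial+\zeta)^{-2}\,v\,(\partial+\zeta),\qquad\bar M_\eta=(\bar\partial+\eta)^{-2}\,\bar v\,(\bar\partial+\eta),
$$

$$
K_k=M_\zeta+\bar M_\eta+\partial_t(\partial+\zeta)^{-1}(\bar\partial+\eta)^{-1}.
$$

The series $w$ and $y$ then have potentials

$$
\mathsf w=(1-K_k)^{-1}1,\qquad\mathsf y=\tfrac12(1-K_{-k})^{-1}(\bar\partial-\eta)^{-2}X^\zeta , \tag{4.1}
$$

where $X^\zeta$ is obtained from $X$ by replacing $\partial^ic$ with $(\partial-\zeta)^ic$.

The $n\otimes n$ component of $y\odot w$ is $2(\bar\partial-\eta)\mathsf y\cdot(\bar\partial+\eta)\mathsf w$. With $\mathsf w_0=(1-M_\zeta)^{-1}1$, we conclude that

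$$
\mathsf TX=\mathcal D^0X^\zeta+\mathsf w_0\cdot(1-M_{-\zeta})^{-1}X^\zeta,\qquad\mathcal D^0v=(\partial+\zeta)\mathsf w_0. \tag{4.2}
$$

The equation for $\mathsf w_0$ reads $(\partial+\zeta-v)\mathcal D^0v=\zeta^2$. This suggests using $v$ and

$$
\sigma_j=\partial^j\bigl(\partial v-\tfrac12v^2\bigr),\qquad j\ge0,
$$

as free generators of $\mathcal R_0$. In these coordinates

$$
\mathcal D^0\sigma_j=\zeta^{j+2},\qquad\mathcal D^0v=\zeta+v+\zeta^{-1}\bigl(\tfrac12v^2-\sigma_0\bigr)+\zeta^{-2}(\sigma_1-2v\sigma_0)+\cdots. \tag{4.3}
$$

Also $M_\zeta=\zeta^{-1}v-\zeta^{-2}\bigl(v\partial+2(\partial v)\bigr)+\cdots$, which gives

$$
\mathsf w_0\cdot(1-M_{-\zeta})^{-1}=1-\zeta^{-2}\bigl(v^2+4\sigma_0+v\partial\bigr)+\cdots.
$$

Thus $\mathsf TX=\sum_j\zeta^j\,\mathsf T_jX^\zeta$, where

$$
\begin{aligned}
\mathsf T_1&=\partial_v,&\mathsf T_{-1}&=\bigl(\tfrac12v^2-\sigma_0\bigr)\partial_v,\\
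\mathsf T_0&=v\partial_v+1,\qquad&\mathsf T_{-2}&=(\sigma_1-2v\sigma_0)\partial_v-v^2-4\sigma_0-v\partial .
\end{aligned} \tag{4.4}
$$

Here $\partial_v$ is the partial derivative with the $\sigma_j$ held fixed. The total derivative $\partial$ acts on $c$ as well.

**Lemma 4.2.** $\mathcal R_0\subset\mathcal V$.

*Proof.* Since $n\otimes n$ is trace free, $1\in\mathcal V$. Proposition 3.3 then shows that $X_1\,n\otimes n$ is realizable, where

$$
X_1=\mathsf T_{-2}c=-c(v^2+4\sigma_0)-v\,\partial c .
$$

We have $X_1^\zeta=X_1+\zeta cv$. The $\zeta^0$ coefficient of $\mathsf TX_1$ is therefore

$$
\mathsf T_0X_1+\mathsf T_{-1}(cv)=2X_1+c\bigl(3\sigma_0-\tfrac12v^2\bigr).
$$

Hence $3\sigma_0-\frac12v^2$ lies in $\mathcal V_0:=\mathcal V\cap\mathcal R_0$.

The space $\mathcal V_0$ is stable under $\mathsf T_1$, $\mathsf T_0$ and $\mathsf T_{-1}$. Stability under $\mathsf T_0$ means that it is graded by the degree in $v$. It therefore contains $v^2$, and is stable under each of $\partial_v$, $v^2\partial_v$ and $\sigma_0\partial_v$.

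Let $\mathcal Q=\{Q\in\mathbb C[\sigma_0,\sigma_1,\dots]:vQ\in\mathcal V_0\}$. The three operators just listed show that $1\in\mathcal Q$, that $v^j\mathcal Q\subset\mathcal V_0$ for all $j\ge0$, and that $\sigma_0\mathcal Q\subset\mathcal Q$. For $Q\in\mathcal Q$,

$$
\mathsf T_{-2}(cQ)=-c(v^2+4\sigma_0)Q-(\partial c)\,vQ-c\,v\,\partial Q .
$$

The left side and the first two terms on the right give realizable closures, so $\partial Q\in\mathcal Q$. Since $[\partial,\sigma_j]=\sigma_{j+1}$, the space $\mathcal Q$ is stable under multiplication by every $\sigma_j$. It is thus the whole polynomial ring. ∎

### 4.2. Generating the Remaining Variables

We now allow all $k$ and $J$. For $e\in\mathbb C^d\setminus\{0\}$ put $\partial_e=e\cdot\nabla$. For $X\in\mathcal R$,

$$
(\mathcal D\,\partial_e^lX)_{l+j}=\sum_{i\ge0}\binom li(e\cdot k)^{l-i}\,\partial_e^i(\mathcal DX)_{j+i}.
$$

For fixed $j$, the number of nonzero terms is bounded independently of $l$. The polynomials $l\mapsto\binom li$ are linearly independent. Evaluating at points with $e\cdot k\ne0$, we obtain the following statement.

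$(\ast)$ *Let $X'$ be a coefficient of $\mathcal DX$ and let $i\ge0$. There is a $j$ such that, for every $l_0$, the polynomial $\partial_e^iX'$ is a linear combination of coefficients of the terms $(\mathcal D\,\partial_e^lX)_{l+j}$ with $l\ge l_0$.*

**Lemma 4.3.** $\mathcal V=\mathcal R$.

*Proof.* By Lemma 4.2 and Zorn's lemma, there is a maximal $\partial$-stable algebra $\mathfrak A$ with $\mathcal R_0\subset\mathfrak A\subset\mathcal V$.

*Step 1: $\mathfrak A$ is stable under the coefficients of $\mathcal D$.* Let $X\in\mathfrak A$ and let $X'$ be a coefficient of $\mathcal DX$. Put $\mathcal I=\{P\in\mathcal R:P\mathfrak A\subset\mathcal V\}$.

For $P\in\mathcal I$ and $Q\in\mathfrak A$, the closure $\Sigma=cPQ(\partial^lX)\,n\otimes n$ is realizable for every $l$. In (3.2), the terms $y\odot w$ and $\mathcal D(PQ)\,\partial^lX$ have degree in $k$ bounded independently of $l$. So, for fixed $j$ and large $l$,

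$$
(\mathcal E\Sigma)_{l+j}=cPQ\,(\mathcal D\,\partial^lX)_{l+j}\,n\otimes n .
$$

By $(\ast)$, $PQ\,\partial^iX'\in\mathcal V$. Thus $\mathcal I$ is stable under multiplication by every $\partial^iX'$. Since $1\in\mathcal I$, the algebra generated by $\mathfrak A$ and these elements lies in $\mathcal V$. That algebra is $\partial$-stable, so maximality gives $X'\in\mathfrak A$.

*Step 2: space derivatives.* Take $k$ and $J$ as in Section 4.1, and exchange the roles of $n$ and $\bar n$ in the weights. This shows that the $\zeta^1$ part of $\mathcal Dv$ involves only the $\bar\partial^i\bar v$ and $\eta$. By (4.1) it equals $(1-\bar M_\eta)^{-1}1$.

The $\eta^{-l}$ coefficient of this series is $(-1)^{l-1}l\,\bar\partial^{l-1}\bar v$ plus a polynomial in lower derivatives of $\bar v$. By induction, $\bar\partial^l\bar v\in\mathfrak A$ for all $l$. By (3.1), as $k$ and $J$ vary, the degree-zero coefficients of $\mathcal D\bar v$ span all the components $u_i$. Step 1 and $(\ast)$ now give $\bar\partial^lu_i\in\mathfrak A$.

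This argument used only that $\mathfrak A$ is an algebra containing $v$ and stable under the coefficients of $\mathcal D$. The formal calculus commutes with complex orthogonal maps. We may therefore replace $\bar n$ by any $n'$ with $n'\cdot n'=0$ and $n\cdot n'=2$.

Every $e$ with $e\cdot n=2$ has the form $n'+\beta n$ for such an $n'$. Since $\mathfrak A$ is $\partial$-stable, it contains $\partial_e^lu_i$. These powers span all the space derivatives of $u$.

*Step 3: time derivatives.* By Step 1 and $(\ast)$, the algebra $\mathfrak A$ contains all space derivatives of all coefficients of $w=\mathcal Du$. The term of degree $-2j$ in $w$ is

$$
(k\cdot k)^{-j-1}(k\cdot\partial_t^ju)\,Jk
$$

plus a polynomial in variables with fewer than $j$ time derivatives. Induction on $j$ gives $\mathfrak A=\mathcal R$. ∎

*Proof of Theorem 4.1.* Let $\Sigma=cP\,n\otimes n$ with $P\in\mathcal R$. By Lemma 4.3, $\Sigma$ and all coefficients of $\mathcal D\Sigma$ are realizable. By (3.2) and Proposition 3.3, so are all coefficients of $y\odot w$.

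Take $a\in\mathbb C^d$ with $a\cdot a=a\cdot n\ne0$, and put $k=n-a$. Then $k\cdot a=0$ and $k\cdot k=n\cdot k\ne0$. At this $k$ the leading term of $y$ is $cPa$. Choose $J$ with $Jk=a$. The leading term of $y\odot w$ is then $2cP\,a\otimes a$.

Every vector $e$ with $e\cdot e\ne0$ and $e\cdot n\ne0$ is a multiple of such an $a$. The tensors $a\otimes a$ therefore span all symmetric matrices. Proposition 3.3(2) supplies the derivatives of $c$. ∎

## 5. Proof of the Observability Theorem

### 5.1. General Position

We first show that, generically, distinct bounded states satisfy no linear relation.

**Proposition 5.1.** *Let $E\subset C^\infty(\mathbb T^d;\mathbb R)$ be finite dimensional. For generic $f$ the following holds for all $B$ and $l$. If $u^1,\dots,u^l\in\mathcal A_B(f)$ are distinct, $a_1,\dots,a_l\in E$, and $\sum_ja_ju^j=0$, then every $a_j$ vanishes.*

*Proof.* Fix $B$, $l$ and $\epsilon>0$. A *configuration* for $f$ consists of a unit vector $(a_j)\in E^l$ and solutions $u^j\in\mathcal S_B(f)$ that are pairwise at least $\epsilon$ apart in $\mathcal H$ at time zero. It *annihilates* $P\in\mathcal R$ if $\sum_ja_jP[u^j]=0$ at time zero.

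By (F1), the set of forces having a configuration that annihilates all components of $u$ is closed. It suffices to show that this set has empty interior. Suppose instead that it contains a nonempty open set $\mathcal O$.

*Claim.* Suppose each $f\in\mathcal O$ has a configuration annihilating a finite set $\mathcal P\subset\mathcal R$. Then the same is true of $\mathcal P\cup\{P'\}$, where $P'$ is any coefficient of $\mathcal DP$ with $P\in\mathcal P$.

To prove the claim we may take $J$ real, by linearity and repetition. Fix $f\in\mathcal O$, take $S$ large, and choose $\mathcal K$ and $\alpha_k$ so that (3.3) extracts $P'$. For small $\rho$ the force $f+\rho b_\lambda$ lies in $\mathcal O$. Take a configuration for it that annihilates $\mathcal P$. By Lemma 3.1, at time zero,

$$
0=\sum_ja_j\Bigl(P[U^j]+\rho\sum_{k\in\lambda\mathcal K}e^{k\cdot x}\,\widetilde{\mathcal DP}(k)[U^j]\Bigr)+O_*(\rho^2).
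$$

Multiply by $\rho^{-1}\varphi\sum_k\alpha_ke^{-k\cdot x}$, with $\varphi$ smooth, and integrate. The functions $a_j\varphi$ are bounded in $C^\infty$, so the oscillating terms are smaller than every power of $\lambda^{-1}$. What remains is

$$
\int\varphi\sum_ja_jP'[u^j]\,dx=O_*(\rho).
$$

Let $\rho\to0$. Since $S$ is large, (F1) gives a limiting configuration for $f$ that annihilates both $\mathcal P$ and $P'$. This proves the claim.

By (4.3), the operators $\partial_v$, $v\partial_v$ and $(\frac12v^2-\sigma_0)\partial_v$ are coefficients of $\mathcal D$ on $\mathcal R_0$. Moreover

$$
\partial_vv=1,\qquad(v\partial_v-i+1)\bigl(\tfrac12v^2-\sigma_0\bigr)\partial_v\,v^i=i\,v^{i+1}.
$$

So each $f\in\mathcal O$ has a configuration annihilating $1,v,\dots,v^{l-1}$. When $d=3$ we rotate coordinates and arrange this simultaneously for the variables $v$ attached to $l^2$ different planes.

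Take $f\in\mathcal O$ to be a trigonometric polynomial. By (F3), the vectors $u^j(x,0)$ are distinct for $x$ in a dense set. At such an $x$, their projections onto at least one of our planes are distinct, and hence so are the corresponding numbers $v[u^j](x,0)$. The Vandermonde determinant gives $a_j(x)=0$ for all $j$. This contradicts the normalization of $(a_j)$. ∎

### 5.2. Perturbing the Sensor

A *move* is a pair $\theta=(\omega,\Omega)$. Here $\omega[u]=g\cdot u$, with $g$ a real vector-valued trigonometric polynomial, and $\Omega[u]$ is an antisymmetric matrix whose entries have this same form. Moves form a real vector space. Put $X=\operatorname{div}\Omega[u]$ and $Y=\Delta X$; both fields are divergence free. Define

$$
h_\theta(u)=\partial_0H\int\omega[u]\,dx+\sum_{i=1}^L\partial_iH\,\langle\phi_i,Y[u]\rangle ,
$$

with $\nabla H$ evaluated at the arguments in Assumption 1.1. Integration by parts shows that $h_\theta$ is Lipschitz on bounded subsets of $\mathcal H$.

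Let $E$ be the span of $1$ and the components of $\operatorname{curl}\Delta\phi_i$. Let $\mathcal G_0$ be the generic set that Proposition 5.1 gives for this $E$.

**Lemma 5.2 (Interpolation).** *If $f\in\mathcal G_0$ and $u^1,\dots,u^l\in\mathcal A_B(f)$ are distinct, then the map $\theta\mapsto(h_\theta(u^j))_j$ is onto $\mathbb R^l$.*

*Proof.* Suppose $\sum_j\beta_jh_\theta(u^j)=0$ for all $\theta$. Write $H_i^j$ for the value of $\partial_iH$ at $u^j$, and put $\Phi^j=\beta_j\sum_{i\ge1}H_i^j\phi_i$.

Varying $\omega$ gives $\sum_j\beta_jH_0^ju^j=0$. Varying $\Omega$ gives $\sum_ja_ju^j=0$, where $a_j$ is any fixed component of $\operatorname{curl}\Delta\Phi^j$. Proposition 5.1 yields $\beta_jH_0^j=0$ and $\operatorname{curl}\Delta\Phi^j=0$. The latter forces $\Phi^j=0$, because $\Phi^j\in\mathcal F$. Since the $\phi_i$ are independent and $\nabla H\ne0$, every $\beta_j$ vanishes. ∎

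**Proposition 5.3 (Linear Response).** *There is an absolute integer $\kappa\ge10$ with the following property. Fix $f\in\mathcal F$, $B$, $s\ge\kappa$, and a finite-dimensional Euclidean space $\Theta$ of moves. For small $\delta$ there are $b\in\mathcal F$ and a linear map $\Theta\ni\theta\mapsto\gamma_\theta\in\mathcal F$ with*

$$
\|b\|_s\le\delta,\qquad\|\gamma_\theta\|_s\le C\delta^{-\kappa}|\theta|,
$$

*such that the following holds. If $\|r\|_\kappa\le\delta^\kappa$, $u\in\mathcal S_B(f+b+r)$ and $|\theta|\le1$, then there is an $\mathcal H$-valued field $G$ with*

$$
\|G\|_3\le C\delta^{-\kappa},\qquad\|\mathcal L_uG-\gamma_\theta\|_0\le C\delta,\qquad\sup_t|Dh(u)G-h_\theta(u)|\le C\delta .
$$

*Proof.* Write $\nabla\odot X=\nabla X+(\nabla X)^\top$, and set

$$
\Sigma_\theta=\partial_t(\nabla\odot X)-\nabla\odot Y+u\odot Y-d^{-1}\omega I .
$$

Then $\mathbb P\operatorname{div}\Sigma_\theta=\mathcal L_uY$ and $\operatorname{tr}\Sigma_\theta=2u\cdot Y-\omega$.

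The stress $\Sigma_\theta$ is a sum of closures from a finite list that depends only on $d$. They are evaluated at the trigonometric polynomials defining $\theta$. Realize this list jointly, using Theorem 4.1 and Proposition 3.3(2). The resulting $\kappa$ does not depend on $\Theta$.

Taking linear combinations and real parts gives $\gamma_\theta$ and $Z$. Put $G=Y-Z$. By (3.5),

$$
\mathcal L_uG=\gamma_\theta+O(\delta),\qquad 2\langle u,G\rangle=\int\omega[u]\,dx+O(\delta).
$$

Finally, $\langle\phi_i,Z\rangle=O(\delta)$, because $\phi_i$ is smooth and $\Pi_{\delta^{-1/m}}Z=0$. ∎

**Lemma 5.4 (Steady States).** *For $f$ in an open dense set $\mathcal G_1$, the sensor $h$ takes distinct values at distinct steady states.*

*Proof.* By (F4), it suffices to rule out that $h(u^1(f))=h(u^2(f))$ on an open set of forces, for two distinct branches $u^1,u^2$. Suppose this happens, and pick $f\in\mathcal G_0$ in that set. By Lemma 5.2 there is a move $\theta$ with $h_\theta(u^1(f))\ne h_\theta(u^2(f))$.

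Apply Proposition 5.3, with $r=0$ and $s,B$ large, to the steady states $u^j=u^j(f+b)$. Average the resulting fields $G^j$ over a time interval of length $\delta^{-\kappa-1}$. The averages $\bar G^j$ solve the steady linearized equations with right side $\gamma_\theta+O(\delta)$.

The linearizations have uniformly bounded inverses near $f$. So the derivative of the branch $u^j$ at $f+b$, in the direction $\gamma_\theta$, is $\bar G^j+O(\delta)$. Differentiating $h(u^1)=h(u^2)$ gives $h_\theta(u^1)-h_\theta(u^2)=O(\delta)$. Letting $\delta\to0$ contradicts the choice of $\theta$. ∎

### 5.3. Counting

*Proof of Theorem 2.1.* Fix $j\in\mathbb N$. Let $\mathcal Z(f)$ be the set of pairs $(u,u')\in\mathcal S_B(f)^2$ that have equal samples and satisfy $\|u(0)-u'(0)\|_{L^2}\ge1/j$. By (F1), $\mathcal Z(f)$ is compact for locally uniform convergence, and the set $\{f:\mathcal Z(f)=\emptyset\}$ is open.

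It suffices to prove that this set is dense, and then to intersect over $j$. So fix $f\in\mathcal G_0\cap\mathcal G_1$ with $\mathcal Z(f)\ne\emptyset$, and fix $s\ge\kappa$.

*Step 1: rank.* For a pair $(u,u')$ define the linear map

$$
\mathsf M(u,u')\theta=\bigl(h_\theta(u(t_i))-h_\theta(u'(t_i))\bigr)_{i=1}^N .
$$

Let $(u,u')\in\mathcal Z(f)$. Since $f\in\mathcal G_1$, one of the two solutions is not steady. By (F2) and Lemma A.1, its $N$ sampled states are distinct.

Form a graph whose vertices are the sampled states of both solutions, with an edge joining $u(t_i)$ to $u'(t_i)$ for each $i$. It has at least $N$ vertices and, by (F2), no loops. Each component thus has at least two vertices, so the incidence matrix has rank at least $N/2$. By Lemma 5.2, $\mathsf M(u,u')$ has rank at least $N/2$ as well.

By compactness there is a finite-dimensional space $\Theta$ of moves on which every such $\mathsf M(u,u')$ has $\lceil N/2\rceil$ singular values bounded below by a fixed positive number. By (F1), a bound of this kind persists on $\mathcal Z(f')$ whenever $\|f'-f\|_s$ is small.

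*Step 2: comparison with a fixed equation.* Apply Proposition 5.3, and put

$$
\varepsilon=\delta^{2\kappa+1},\qquad f_\theta=f+b+\varepsilon\gamma_\theta\quad(|\theta|\le1).
$$

For small $\delta$ we have $\|\varepsilon\gamma_\theta\|_s\le\delta^\kappa$ and $\|f_\theta-f\|_s\le2\delta$. Given $u\in\mathcal S_B(f_\theta)$, set $u^\flat=u-\varepsilon G$. Since $\varepsilon^2\delta^{-2\kappa}=\varepsilon\delta$, Taylor expansion gives

$$
\mathcal N(u^\flat)=f+b+O(\varepsilon\delta),\qquad h(u)=h(u^\flat)+\varepsilon h_\theta(u^\flat)+O(\varepsilon\delta). \tag{5.1}
$$

Also $u-u^\flat=O(\delta)$ uniformly.

The force $f+b$ does not depend on $\theta$. Lemma A.2 therefore sorts all the fields $u^\flat$, for all $\theta$, into at most $C(\varepsilon\delta)^{-D}$ classes. Each class has diameter $O(\varepsilon\delta)$ in $C([0,t_N];\mathcal H)$, and $D=C_1(1+B)^d$.

*Step 3: measure of the bad parameters.* Call $\theta$ *bad* if $\mathcal Z(f_\theta)\ne\emptyset$. For each bad $\theta$ choose a pair $(u,u')\in\mathcal Z(f_\theta)$. Group the bad parameters according to the classes of $u^\flat$ and $u'^\flat$.

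If $\theta$ and $\theta'$ lie in the same group, subtracting the corresponding identities (5.1) gives

$$
|\mathsf M(u,u')(\theta-\theta')|\le C\delta ,
$$

where $(u,u')$ is the pair chosen for $\theta$. By Step 1, each group has outer Lebesgue measure at most $C\delta^{N/2}$ in the unit ball of $\Theta$. The whole bad set thus has outer measure at most

$$
C(\varepsilon\delta)^{-2D}\,\delta^{N/2}=C\,\delta^{N/2-4D(\kappa+1)} .
$$

Take $C_*>8C_1(\kappa+1)$. Then this bound tends to zero with $\delta$, so some $\theta$ is not bad. Since $s$ is arbitrary and $\|f_\theta-f\|_s\le2\delta$, density follows. ∎

## 6. Existence and Approximation of the Forecasting and Smoothing Maps

Let $\mathcal P_{B,T}\subset C([0,T])$ be the compact set of signals $p=h(u)|_{[0,T]}$ with $u\in\mathcal S_B(f)$. We name the maps as in [3].

**Theorem 6.1 (Global Existence).** *Let $h$ satisfy Assumption 1.1. For generic $f$, the following hold for all $B,T,\tau>0$.*

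1. *The smoothing map $\Psi_S^\dagger:p\mapsto u|_{[0,T]}$ and the forecasting map $\Psi_F^\dagger:p\mapsto h(u)|_{[T,T+\tau]}$ are well defined on all of $\mathcal P_{B,T}$. They are continuous into $C([0,T];\mathcal H)$ and $C([T,T+\tau])$ respectively, and they depend on only finitely many samples of $p$.*
2. *The map $\Psi^\dagger_{\mathsf{path}}$, which advances the observation window by $\tau$, is topologically conjugate to the time-$\tau$ map of (1.1) on $\mathcal A_B(f)$.*
3. *Suppose two solutions are bounded for large $t$ and $h(u(t))-h(u'(t))\to0$. Then $\|u(t)-u'(t)\|_{L^2}\to0$. When $d=2$, the boundedness is automatic.*

*Proof.* Intersect the generic sets of Theorem 2.1 over all integers $B$ and over the sampling times $t_i=i/j$, for all large integers $j$. For $f$ in this intersection, finitely many samples in $[0,T]$ define a continuous injection on the compact set $\mathcal A_B(f)$. Its inverse is continuous. Composing with the flow gives (1) and (2).

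If (3) failed, parabolic regularity would let us extract from time translates of $(u,u')$ a limiting pair of distinct elements of some $\mathcal S_B(f)$. These would have identical signals, contradicting (1). ∎

For analytic $H$, time analyticity already shows that a whole window of the signal determines its future. The new content of Theorem 6.1 is the recovery of the state, the conjugacy, and the sufficiency of finitely many samples.

**Theorem 6.2 (Universal Approximation).** *For $f$ as in Theorem 6.1, transformer neural operators approximate $\Psi_F^\dagger$ and $\Psi_S^\dagger$ uniformly on $\mathcal P_{B,T}$, to any accuracy. For $\Psi_F^\dagger$ the output interval is rescaled to $[0,T]$. For $\Psi_S^\dagger$ the output channels are finitely many Fourier coefficients of $u$.*

*Proof.* By [4, Theorem 22], transformer neural operators approximate any continuous map $C([0,T])\to C([0,T];\mathbb R^l)$ uniformly on compact sets. By compactness, $\Pi_a\Psi_S^\dagger\to\Psi_S^\dagger$ uniformly as $a\to\infty$. Dugundji's extension theorem extends $\Pi_a\Psi_S^\dagger$ and the rescaled $\Psi_F^\dagger$ continuously to all of $C([0,T])$. The cited theorem then applies. ∎

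## 7. Conclusions and Future Directions

For a generic steady force, a short record of the kinetic energy, or of one Fourier coefficient, determines a bounded complete Navier–Stokes flow. The learning problems of [3] therefore have continuous, globally defined solutions for this system, at every Reynolds number. The result has limits, which suggest three questions.

1. Genericity is meant in the sense of Baire, and our perturbations use very high frequencies. Does Theorem 2.1 hold for a prevalent set of forces, or for typical band-limited forces?
2. Continuity of the smoothing map comes from compactness. A quantitative modulus would be needed for noise tolerances and learning rates.
3. The construction uses Fourier analysis on the torus and an adjustable force. Flows with walls, and the unforced Kuramoto–Sivashinsky equation studied in [3], are not covered.

## Appendix A. Two Estimates for Bounded Solutions

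**Lemma A.1 (Periods).** *A nonconstant periodic element of $\mathcal S_B(f)$ has period at least $\pi\nu/B^2$.*

*Proof.* Let $\nu=1$ and let the period be $T$. The field $z=\partial_tu$ has zero time mean and solves $\partial_tz-\Delta z=-\mathbb P\operatorname{div}(u\odot z)$. For time frequencies $|\omega|\ge2\pi/T$,

$$
\frac{|\xi|}{\bigl|i\omega+|\xi|^2\bigr|}\le(2|\omega|)^{-1/2}\le\Bigl(\frac T{4\pi}\Bigr)^{1/2}.
$$

Parseval's identity in space and time gives $1\le2B(T/4\pi)^{1/2}$. ∎

**Lemma A.2 (Covering Approximate Solutions).** *Let $\nu=1$, $g\in\mathcal F$ and $0<\sigma<1$. Consider all $C^2$ fields $u:\mathbb R\to\mathcal H$ with*

$$
|u|\le B+1,\qquad\sup_t\|\mathcal N(u)-g\|_{L^2}\le\sigma .
$$

*They can be divided into at most $C\sigma^{-D}$ classes, each of diameter at most $C\sigma$ in $C([0,T];\mathcal H)$. Here $D=C_1(1+B)^d$ with $C_1$ absolute, and $C=C(B,T)$.*

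*Proof.* Put $t_0=(1+B)^{-2}$. The difference $z$ of two such fields solves

$$
\partial_tz-\Delta z=-\mathbb P\operatorname{div}(u\otimes z+z\otimes u')+O_{L^2}(\sigma).
$$

The energy inequality and Duhamel's formula give, with absolute constants,

$$
\sup_{[0,t_0]}\|z\|_{L^2}\le C\bigl(\|z(0)\|_{L^2}+\sigma\bigr),
$$

$$
\|(I-\Pi_a)z(t_0)\|_{L^2}\le\Bigl(e^{-a^2t_0}+\frac{C(1+B)}a\Bigr)\bigl(\|z(0)\|_{L^2}+\sigma\bigr).
$$

Choose $a=C'(1+B)$ so that the last prefactor is at most $1/8$.

Take a class whose values at time zero have diameter at most $\ell$, where $\ell\ge\sigma$. At time $t_0$ its high modes have diameter at most $\ell/4$. Its low modes have diameter at most $2C\ell$, in a space of dimension $O((1+B)^d)$. The class therefore splits into at most $2^D$ classes of diameter at most $\ell/2$ at time $t_0$.

The family is invariant under time translation, so this step can be iterated, starting from the single class of diameter at most $2(B+1)$. We reach at most $C\sigma^{-D}$ classes of diameter at most $\sigma$ at time zero. The first estimate propagates this bound to $[0,T]$. ∎
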